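\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}\newcommand{\g}{\mathbf{g}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\br}{\mathbf{r}}\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\ii}{\mathrm{i}}
\newcommand{\X}{\mathcal{X}}\newcommand{\D}{\mathcal{D}}\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}\newcommand{\prob}{\mathbb{P}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\err}{\mathrm{err}}\newcommand{\sig}{\mathrm{sig}}\newcommand{\erf}{\mathrm{erf}}
\newcommand{\pw}{\mathrm{pw}}\newcommand{\poly}{\mathrm{poly}}

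\title{Learning Kernel-Based Halfspaces with the Zero-One Loss\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that kernel-based halfspaces can be learned agnostically, under any distribution, in time $\exp(O(L\log(1/\epsilon)/\log L))$. Here $L$ is the Lipschitz constant of the sigmoid transfer function, or the inverse margin, and the excess error $\epsilon$ may be as small as $L^{-c}$ for an absolute constant $c>0$. Shalev-Shwartz, Shamir and Sridharan obtained time $\exp(O(L\log(L/\epsilon)))$ and asked whether the dependence on $L$ can be improved. To our knowledge, ours is the first bound of the form $\exp(o(L))$ for fixed $\epsilon$. The algorithm performs regression with a kernel that it builds from unlabeled examples. We also prove that no kernel fixed in advance has the same approximation guarantee, and that for $\epsilon\le 1/L$ no kernel has it at all.
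\end{abstract}

\section{Introduction}

Halfspaces with a large margin can be learned from few examples, whatever the dimension. When the labels are arbitrary, however, the known ways of competing with the best such halfspace take time exponential in the inverse margin. This paper shows that the exponent can be made sublinear.

We use the setting of Shalev-Shwartz, Shamir and Sridharan \cite{SSS}. The instance space $\X$ is the unit ball of a Hilbert space, which we access through inner products. Examples come from an unknown distribution $\D$ on $\X\times\{0,1\}$. A predictor $h:\X\to[0,1]$ outputs the label $1$ with probability $h(\x)$, so its expected zero-one loss is
\[
\err_\D(h)=\E_{(\x,y)\sim\D}|h(\x)-y| .
\]
An algorithm $(\epsilon,\delta)$-learns a class $H$ if, for every $\D$, with probability at least $1-\delta$ its output satisfies $\err_\D(\hat h)\le\inf_{h\in H}\err_\D(h)+\epsilon$. The output may lie outside $H$. Our time bounds cover both training and the evaluation of $\hat h$ at a point.

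A transfer function $\phi:\reals\to[0,1]$ gives the class $H_\phi=\{\x\mapsto\phi(\inner{\w,\x}):\w\in\X\}$. The three $L$-Lipschitz transfer functions studied in \cite{SSS} are
\[
\phi_\sig(a)=\frac1{1+e^{-4La}},\qquad
\phi_\erf(a)=\frac{1+\erf(\sqrt\pi La)}2,\qquad
\phi_\pw(a)=\max\{0,\min\{1,\tfrac12+La\}\},
\]
and we denote their classes by $H_\sig,H_\erf,H_\pw$. The main result of \cite{SSS} is as follows.

\begin{theorem}[\cite{SSS}]\label{thm:old}
For $L\ge3$, the class $H_\sig$ can be $(\epsilon,\delta)$-learned with time and sample complexity $\exp(O(L\log(L/\epsilon)))\cdot\poly(\log(1/\delta))$.
\end{theorem}

Its proof approximates $\phi_\sig$ by a polynomial on $[-1,1]$ and runs regression with a fixed kernel. Summing the Chebyshev coefficients in that proof more carefully gives $\exp(O(L\log(1/\epsilon)))$. We regard this refinement as known, and it is the best dimension-free bound of which we are aware. With a fixed kernel, the approximation step costs $\exp(\Omega(L))$ even for constant $\epsilon$.

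We obtain
\[
\exp\left(O\left(\frac{L\log(1/\epsilon)}{\log L}\right)\right)\qquad\text{for }\epsilon\ge L^{-c}.
\]
For fixed $\epsilon$ this is $\exp(O(L/\log L))$, which answers the question in \cite{SSS} of whether the dependence on $L$ can be improved. For $\epsilon=L^{-c}$ it replaces $\exp(O(L\log L))$ by $\exp(O(L))$. The improvement is asymptotic, and our constants are far from practical.

Section~\ref{sec:main} gives the algorithm and its analysis, with two longer proofs deferred to the appendix. Section~\ref{sec:hardness} proves two lower bounds for kernels. Section~\ref{sec:related} discusses earlier work and derives the margin version of the result. Section~\ref{sec:discussion} lists open problems.

\section{Main Results}\label{sec:main}

Our starting point is a fact from approximation theory. On the whole of $[-1,1]$, polynomials of degree $\lambda$ can follow frequencies up to about $\lambda$. Under a distribution with tails $e^{-\lambda|t|}$, they can follow frequencies up to about $\lambda\log\lambda$. The inner product $\inner{\w,\x}$ need not have such tails. We show that, near the decision boundary, it can be split into a term that we can guess, a term with such tails, and a sum of Gaussian terms whose variance is usually small.

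\begin{theorem}\label{thm:main}
Let $L$ exceed a sufficiently large absolute constant, let $L^{-1/2000}\le\epsilon\le1/2$, and let $\delta\in(0,1/2)$. Then $H_\sig$ can be $(\epsilon,\delta)$-learned with time and sample complexity
\[
\exp\left(O\left(\frac{L\log(1/\epsilon)}{\log L}\right)\right)\cdot\poly(\log(1/\delta)).
\]
The same holds for $H_\erf$ with exponent $O(L\sqrt{\log(1/\epsilon)}/\log L)$, and for $H_\pw$ with exponent $O(L/(\epsilon\log L))$.
\end{theorem}

Logarithms are natural unless a base is shown. Time is measured in operations on real numbers. We describe the algorithm as if convex programs and integrals were evaluated exactly, and Appendix~\ref{app:num} shows that inverse polynomial accuracy suffices.

Let $K$ be a positive semidefinite $m\times m$ matrix, written as $K_{ij}=\inner{\psi_i,\psi_j}$. For $f\in\reals^m$, let $\|f\|_K$ be the least norm of a vector $\bv$ with $f_i=\inner{\bv,\psi_i}$ for all $i$. A random such matrix is a \emph{$(B,\epsilon)$-kernel} for $\phi$ on $\x_1,\ldots,\x_m$ if $K_{ii}\le1$ for all $i$ and
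\[
\forall\w\in\X,\qquad \E_K\ \min_{\|f\|_K^2\le B}\ \frac1m\sum_{i=1}^m|f_i-\phi(\inner{\w,\x_i})|\le\epsilon .
\]
We call $\phi$ \emph{$(\theta,\epsilon)$-admissible} if it has the following two properties on $[-1,1]$.
\begin{itemize}
\item It is within $\epsilon$ of a trigonometric polynomial $\sum_{\omega\in\mathbb Z,\,|\omega|\le\theta}c_\omega e^{\ii\omega a}$ with $|c_\omega|\le1$.
\item It is within $\epsilon$ of $\mathbf 1(a\ge0)$ whenever $|a|\ge\theta^{-2/3}$.
\end{itemize}
Most of our work goes into the next theorem.

\begin{theorem}\label{thm:kernel}
Let $\theta$ be sufficiently large and let $\phi$ be $(\theta,\epsilon)$-admissible. There is $B=\exp(O(\theta/\log\theta))$ such that, given any $\x_1,\ldots,\x_m\in\X$, one can sample a $(B,\epsilon+O(\theta^{-1/1000}))$-kernel for $\phi$ in time $\poly(m,B)$.
\end{theorem}

We first check that a kernel defined only on a finite set of points is enough for learning.

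\begin{lemma}\label{lem:learn}
Let $B\ge1\ge\epsilon$. If a $(B,\epsilon)$-kernel for $\phi$ can be sampled on any $m$ points in time $\poly(m,B)$, then $H_\phi$ can be $(5\epsilon,\delta)$-learned with time and sample complexity $\poly(B,1/\epsilon,\log(1/\delta))$.
\end{lemma}
\begin{proof}
Let $n=\lceil4B/\epsilon^2\rceil$. The predictor stores $n$ labeled examples, $n$ unlabeled examples, a uniform index $j\in[n]$, and all the random choices used below. On input $\x$, it replaces the $j$th unlabeled example by $\x$. It pairs each labeled example with an unlabeled one, orders each pair at random, and samples $K$ on the resulting $2n$ points. It then minimizes the absolute loss on the labeled half over $\|f\|_K^2\le B$, which is a convex problem. It outputs the value of the minimizer $\hat f$ at $\x$, clipped to $[0,1]$.

For a fresh $(\x,y)\sim\D$, the $2n$ examples are i.i.d.\ and independent of $j$. So the expected error of the predictor is at most the expected average loss of $\hat f$ on the unlabeled half. For every $\w$, the expected average loss of $\hat f$ on the labeled half is at most $\err_\D(\phi(\inner{\w,\cdot}))+2\epsilon$. Now condition on the ordered examples, all their labels, and $K$. The labeled member of each pair is still uniform, independently across pairs. By contraction and the Rademacher bound for kernel classes \cite{BM}, the expected difference between the losses on the two halves is at most $2\sqrt{B/n}\le\epsilon$.

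The expected excess error is thus at most $3\epsilon$. By Markov's inequality applied to the error, the excess is at most $4\epsilon$ with probability at least $\epsilon/5$. We build $O(\epsilon^{-1}\log(1/\delta))$ independent predictors and select one on a validation sample that estimates all their errors to within $\epsilon/2$.
\end{proof}

We turn to Theorem~\ref{thm:kernel}. By working in the span of the points and projecting $\w$ onto it, we may assume that all vectors lie in $\reals^m$. Fix
\[
R=\theta^{1/1000},\qquad \lambda=\lceil\pi\theta/\log R\rceil,\qquad J=\lceil16R^{12}\rceil .
\]
Throughout, $\theta$ is sufficiently large; in particular $\theta/\log\theta\le\lambda\le\theta$. We can afford factors of $e^{O(\lambda)}$ in the complexity and terms of $O(1/R)$ in the error. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

The letter $\g$ denotes a standard Gaussian vector. Cauchy--Schwarz applied to the likelihood ratio gives, for every measurable set $E$ and every $\|\ba\|\le2$,
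\begin{equation}\label{eq:guess}
\prob[\ba+\g/\sqrt\lambda\in E]^2\le e^{4\lambda}\,\prob[\g/\sqrt\lambda\in E].
\end{equation}
Thus $e^{O(\lambda)}$ random trials can stand in for one noisy observation of an unknown vector.

The first step divides the points into well-spread pieces, using the cap-shrinking idea of Andoni and Razenshteyn \cite{AR}.

\begin{lemma}\label{lem:pieces}
In time $\poly(m,\lambda)$ one can find at most $Re^\lambda$ disjoint sets $A\subseteq[m]$, covering all but $m/R$ indices, and a center $\bc$ for each set, with the following properties. The vectors $\z_i=\x_i-\bc$, $i\in A$, have norm at most $1$. For independent uniform $i,j\in A$,
\begin{equation}\label{eq:spread}
\|\E\,\z_i\z_i^\top\|\le3/\lambda,\qquad
\prob[|\inner{\z_i,\z_j}|\ge t]\le3e^{-\lambda t^2}\quad\text{for all }t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Start with $\bc=0$ and with $A$ the set of uncovered indices. Let $\bv$ range over the vectors $\z_j$, $j\in A$, a top unit eigenvector of $\E\,\z_i\z_i^\top$, and their negatives. Suppose that $\prob_i[\inner{\bv,\z_i}\ge t]>e^{-\lambda t^2}$ for some such $\bv$ and some $t\ge\lambda^{-1/2}$. It suffices to test the values $t$ that are attained. Restrict $A$ to this event, replace $\bc$ by $\bc+t\bv$, and repeat.

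Each retained point satisfies $\|\z_i-t\bv\|^2\le\|\z_i\|^2-t^2$. Hence the values $t^2$ sum to at most $1$. The process stops within $\lambda$ steps and keeps at least an $e^{-\lambda}$ fraction of the indices. At that time $\prob_i[|\inner{\bv,\z_i}|\ge t]\le3e^{-\lambda t^2}$ for every tested $\bv$ and every $t\ge0$, which gives \eqref{eq:spread}. Remove $A$ and start again, until fewer than $m/R$ indices remain.
\end{proof}

Points far from the decision boundary are easy to handle. For the other points, the next lemma finds an estimate of $\w$ whose mean squared error is polynomially smaller than the $O(1/\lambda)$ given by \eqref{eq:spread}. Its proof is in Appendix~\ref{app:slab}.

\begin{lemma}\label{lem:slab}
Let $A$ be a piece from Lemma~\ref{lem:pieces}. In time $\poly(m,e^\lambda)$ one can sample a list of $e^{O(\lambda)}$ pairs $(S,\hat\w)$, with $S\subseteq A$ and $\|\hat\w\|\le1$, such that for every $\|\w\|\le1$, with probability at least $1-1/R$ some pair satisfies
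\begin{equation}\label{eq:slab}
\bigl|\{i\in A\setminus S:|\inner{\w,\x_i}|\le\lambda^{-5/8}\}\bigr|\le\frac{4|A|}R,
\qquad
\sum_{i\in S}\inner{\w-\hat\w,\z_i}^2\le R^2\lambda^{-9/8}|A| .
\end{equation}
\end{lemma}

A small mean squared error does not control the tails, and a polynomial of high degree is very large on the tails. The following lemma, the main step of the proof, deals with this. It removes Gaussian vectors from the points until what is left has exponential tails, up to a term that can be guessed. Its proof is in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
Given vectors $\z_i$, $i\in S\subseteq[m]$, of norm at most $1$, a randomized algorithm running in time $\poly(m,e^\lambda)$ outputs:
\begin{itemize}
\item disjoint \emph{batches} $T\subseteq S$, at most $e^{66\lambda}$ of them in expectation, each with a list of $\lceil e^{6\lambda}\rceil$ vectors;
\item for each index $i$ in a batch, a splitting $\z_i=\bu_i+\bd_i$ with $\|\bu_i\|\le2$, and a matrix $\Gamma_i\succeq0$ with $\operatorname{tr}\Gamma_i\le4J$ and $\|\Gamma_i\|\le JR^6/\lambda$.
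\end{itemize}
For every fixed $\|\br\|\le2$, put $Q_i=\inner{\br,\bd_i}$ and $V_i=\br^\top\Gamma_i\br$ for the indices in batches. Then:
\begin{enumerate}
\item[(a)] $\E\sum_iV_i\le R\sum_{i\in S}\inner{\br,\z_i}^2$.
\item[(b)] For every $\ell>0$, the expected number of $i$ with $Q_i^2>\ell JV_i$ is at most $2RJ|S|e^{-\ell/2}$.
\item[(c)] Call a batch $T$ \emph{good} if there are $\hat\br$ in its list and $b\in[-4,4]$ such that $\|\br-\hat\br\|\le3$ and
\[
\frac1{|T|}\sum_{i\in T}e^{\lambda|P_i|}\le e^{\lambda/R},\qquad\text{where }P_i=\inner{\br-\hat\br,\bu_i}-b .
\]
The expected number of indices of $S$ that lie in no good batch is $O(|S|/R)$.
\end{enumerate}
\end{lemma}

The last ingredient collects known facts about polynomials. Part (iii) is the source of the factor $\log L$. It uses the generating function of the Meixner--Pollaczek polynomials; see \cite{BK,KW} for approximation under exponential weights.

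\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item[(i)] If a polynomial of degree $k$ is bounded by $M$ on $[-1,1]$, then the absolute values of its coefficients sum to at most $3^{k+1}M$.
\item[(ii)] Let $\gamma,\tau\in(0,1/2)$ and let $g:[-1,1]\to[0,1]$ be $1/\gamma$-Lipschitz. Some polynomial of degree $O(\gamma^{-1}\log(1/\tau))$ maps $[-1,1]$ to $[0,1]$ and is within $\tau$ of $g$ wherever $g\in\{0,1\}$. It can be taken even if $g$ is even.
\item[(iii)] For every $\omega\in[-\theta,\theta]$ there is a polynomial $p_\omega$ of degree at most $\lambda$ with
\[
|p_\omega(t)-e^{\ii\omega t}|\le Re^{-\lambda/R}e^{\lambda|t|/2}\qquad\text{for all }t\in\reals .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the Chebyshev coefficients are at most $2M$ in absolute value, and the $j$th Chebyshev polynomial has absolute coefficient sum at most $3^j$.

For (ii), use Jackson's theorem to approximate $\frac18+\frac34g$ within $\frac18$ in degree $O(1/\gamma)$, symmetrizing if $g$ is even. Then compose with the polynomial $t\mapsto\prob[\mathrm{Bin}(k,t)\ge k/2]$, where $k=O(\log(1/\tau))$.

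For (iii), let $\omega(\zeta)=\frac\lambda\pi\log\frac{1+\zeta}{1-\zeta}$ on the open unit disc, and expand $e^{\ii\omega(\zeta)t}=\sum_ka_k(t)\zeta^k$. Since $\omega(0)=0$, each $a_k$ is a polynomial of degree at most $k$. Since $|\mathrm{Im}\,\omega(\zeta)|<\lambda/2$, Cauchy's estimate gives $|a_k(t)|\le e^{\lambda|t|/2}$. A real frequency $|\omega|\le\theta$ corresponds to $\zeta=\tanh(\pi\omega/2\lambda)$, for which $1-|\zeta|\ge e^{-\pi\theta/\lambda}\ge1/R$. Truncate the series at $k=\lambda$ and sum the geometric tail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
\emph{The kernel.} Put $k_n(t)=\sum_{j=0}^nt^j$ and $N=\lceil\theta^{0.995}\rceil$. Compute the pieces of Lemma~\ref{lem:pieces}. For each piece $A$, and each pair $(S,\hat\w)$ on its list from Lemma~\ref{lem:slab}, run the algorithm of Lemma~\ref{lem:split} on $S$. Form the following positive semidefinite blocks, extended by zeros to $m\times m$ matrices.
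\begin{itemize}
\item On $A\setminus S$, the block $k_\lambda(\inner{\x_i,\x_j})$.
\item On each batch $T$, and for each $\hat\br$ in its list, the block
\[
k_\lambda(\inner{\bu_i,\bu_j})\;k_N(\inner{\bd_i,\bd_j})\;k_N(\operatorname{tr}\Gamma_i\Gamma_j)\sum_{|\omega|\le\theta}\cos(\omega(\alpha_i-\alpha_j)),
\qquad \alpha_i=\inner{\hat\w,\z_i}+\inner{\hat\br,\bu_i}.
\]
\end{itemize}
Let $K$ be the sum of all blocks. Each index belongs to $e^{O(\lambda)}$ blocks. Since $N\log\theta=o(\lambda)$, the diagonal entries of each block are $e^{O(\lambda)}$. Dividing $K$ by $e^{O(\lambda)}$ therefore gives $K_{ii}\le1$. It remains to find, for a fixed $\w$, an approximation $f$ of norm $e^{O(\lambda)}$.

\emph{The approximation.} Set $f_i=0$ outside the pieces. In a piece $A$, select the first pair satisfying \eqref{eq:slab}, and let $\br=\w-\hat\w$. This choice does not depend on the randomness in Lemma~\ref{lem:split}, so that lemma applies to $\br$. If there is no such pair, or if the selected pair has more than $Re^{66\lambda}$ batches, set $f=0$ on $A$. This has probability at most $2/R$, so it adds at most $2/R$ to the expected error of the construction below.

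On $A\setminus S$, let $f_i=p(\inner{\w,\x_i})$, where $p:[-1,1]\to[0,1]$ is within $1/R$ of $\mathbf 1(a\ge0)$ for $|a|\ge\lambda^{-5/8}$. By Lemma~\ref{lem:poly}(ii), degree $O(\lambda^{5/8}\log R)\le\lambda$ suffices. By admissibility and \eqref{eq:slab}, the error is at most $\epsilon+1/R$ on all but $4|A|/R$ of these indices, and at most $1$ on the rest.

On indices of $S$ that lie in no good batch, set $f_i=0$. On a good batch we have
\[
\inner{\w,\x_i}=\beta+\alpha_i+P_i+Q_i,
\]
where $\beta=\inner{\w,\bc}+b$ is constant on the batch. Define
\[
D=\lceil\theta^{0.92}\rceil,\qquad\ell=\theta^{0.93},\qquad V_{\rm lo}=R^4\lambda^{-9/8},\qquad V_{\rm hi}=R^{20}/\lambda .
\]
We always have $V_i\le V_{\rm hi}$. Apply Lemma~\ref{lem:poly}(ii) to an even function of $\sqrt{V/V_{\rm hi}}$. This gives a polynomial $\chi:[0,V_{\rm hi}]\to[0,1]$ with $\chi\ge1-\theta^{-2D}$ on $[0,V_{\rm lo}]$ and $\chi\le\theta^{-2D}$ on $[4V_{\rm lo},V_{\rm hi}]$. Its degree is
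\[
O(R^8\lambda^{1/16}D\log\theta)=O(\theta^{0.9905}\log\theta)\le N .
\]
Let $q_\omega(t)=\sum_{j<D}(\ii\omega t)^j/j!$, and set
\begin{equation}\label{eq:f}
f_i=\mathrm{Re}\sum_{|\omega|\le\theta}c_\omega\,e^{\ii\omega(\beta+\alpha_i)}\,p_\omega(P_i)\,q_\omega(Q_i)\,\chi(V_i).
\end{equation}

\emph{The error on good batches.} Fix $\omega$ and write
\[
a_i=|p_\omega(P_i)-e^{\ii\omega P_i}|,\qquad a_i'=\chi(V_i)\,|q_\omega(Q_i)-e^{\ii\omega Q_i}| .
\]
Sums below range over the indices in good batches. Lemma~\ref{lem:poly}(iii) and the definition of a good batch give $\sum a_i^2\le R^2e^{-\lambda/R}|A|$.

Taylor's theorem gives $a_i'\le\chi(V_i)(e\theta|Q_i|/D)^D$. Since $|Q_i|\le6$, this is at most $\chi(V_i)\theta^D$. In particular $a_i'\le e^{-D}$ if $V_i\ge4V_{\rm lo}$. If $V_i<4V_{\rm lo}$ and $Q_i^2\le\ell JV_i$, then
\[
\theta|Q_i|\le2\theta\sqrt{\ell JV_{\rm lo}}=O(\theta^{0.9105}\log\theta)\le D/e^2,
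\]
and again $a_i'\le e^{-D}$. Lemma~\ref{lem:split}(b) counts the remaining indices, so
\[
\E\sum(a_i')^2\le\bigl(e^{-2D}+2RJ\theta^{2D}e^{-\ell/2}\bigr)|A|\le2e^{-2D}|A| .
\]
Replacing $p_\omega$ and $q_\omega$ by the exponentials changes a term of \eqref{eq:f} by at most $a_i+a_i'+a_ia_i'$. By Cauchy--Schwarz, the expected total change, over all $i$ and $\omega$, is at most $|A|/R$.

After this replacement, $f_i$ is within $\epsilon+1-\chi(V_i)$ of $\phi(\inner{\w,\x_i})$. By Lemma~\ref{lem:split}(a) and \eqref{eq:slab}, $\E\sum V_i\le V_{\rm lo}|A|/R$. Markov's inequality then gives $\E\sum(1-\chi(V_i))\le2|A|/R$. Adding all contributions, including Lemma~\ref{lem:split}(c), the expected average error over $[m]$ is $\epsilon+O(1/R)$.

\emph{The norm.} We allow complex $\bv$ in the definition of $\|\cdot\|_K$; taking real parts does not increase the norm. Direct sums and tensor products of feature vectors give
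\[
\|f+f'\|_{K+K'}^2\le\|f\|_K^2+\|f'\|_{K'}^2,\qquad \|f\circ f'\|_{K\circ K'}\le\|f\|_K\|f'\|_{K'},
\]
where $\circ$ is the entrywise product. Under the kernel $k_n(\inner{\bu_i,\bu_j})$, the function $\inner{\ba,\bu_i}^k$ has norm at most $\|\ba\|^k$ for $k\le n$.

By Lemma~\ref{lem:poly}(iii), $|p_\omega|\le2e^{\lambda/2}$ on $[-1,1]$. So Lemma~\ref{lem:poly}(i) shows that $p(\inner{\w,\x_i})$ and $p_\omega(P_i)$ have norm $e^{O(\lambda)}$ under their kernels. Similarly, $q_\omega(Q_i)$ and $\chi(V_i)$ have norm $\theta^{O(N)}=e^{O(\lambda)}$. For the latter, note that $V_i/V_{\rm hi}$ is the inner product of $\Gamma_i$ with $\br\br^\top/V_{\rm hi}$, whose Frobenius norm is at most $4\lambda$. The factor $e^{\ii\omega\alpha_i}$ has norm at most $\sqrt2$ under the cosine kernel. Hence \eqref{eq:f} has norm $e^{O(\lambda)}$ in its block. The function $f$ uses $e^{O(\lambda)}$ blocks, so $\|f\|_K^2=e^{O(\lambda)}=\exp(O(\theta/\log\theta))$.
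\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of $\phi_\sig,\phi_\erf,\phi_\pw$ is the distribution function of a random variable $U$, which is logistic, Gaussian or uniform. The characteristic functions are, respectively,
\[
\frac{\pi\omega/4L}{\sinh(\pi\omega/4L)},\qquad e^{-\omega^2/4\pi L^2},\qquad\frac{\sin(\omega/2L)}{\omega/2L}.
\]
On $[-1,1]$, the periodic function $a\mapsto\prob[\sin(a-U)\ge0]$ differs from $\phi$ by at most $\prob[|U|\ge2]$. Its Fourier coefficients satisfy $c_0=1/2$ and $|c_\omega|\le|\E e^{\ii\omega U}|/(\pi|\omega|)$. For $\theta\ge L$, the sum $\sum_{|\omega|>\theta}|c_\omega|$ is therefore $O(e^{-\pi\theta/4L})$, $O(e^{-\theta^2/4\pi L^2})$ or $O(L/\theta)$.

Take $\theta=CL\log(1/\epsilon)$, $CL\sqrt{\log(1/\epsilon)}$ or $CL/\epsilon$, for a large constant $C$. In each case $L\theta^{-2/3}\ge L^{0.3}$, so $\prob[|U|\ge\theta^{-2/3}]\le\epsilon/20$. Thus $\phi$ is $(\theta,\epsilon/10)$-admissible. Since $\theta^{-1/1000}\le L^{-1/1000}=o(\epsilon)$, Theorem~\ref{thm:kernel} gives a $(B,\epsilon/5)$-kernel with $B=\exp(O(\theta/\log L))$. Lemma~\ref{lem:learn} completes the proof.
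\end{proof}

\section{Hardness}\label{sec:hardness}

Under a lattice assumption, \cite{SSS} rule out running time $\poly(L,1/\epsilon,1/\delta)$. We add two unconditional bounds, which concern kernels and not arbitrary algorithms. The first shows that the kernel has to depend on the data. Its proof is a symmetrization argument in the spirit of \cite{DLS}.

\begin{theorem}\label{thm:fixed}
Let $\X$ be infinite dimensional, let $L$ be sufficiently large, and let $\psi$ be a feature map on $\X$. If $(\inner{\psi(\x_i),\psi(\x_j)})_{ij}$ is a $(B,1/10)$-kernel for $\phi_\sig$ on every finite sequence of points, then $B\ge\exp(\Omega(L))$.
\end{theorem}
\begin{proof}
Restrict $\x$ and $\w$ to the cube $\{\pm n^{-1/2}\}^n$, where $n\ge100L^2$. By the minimax theorem, each $\w$ has a vector $\bv_\w$ with $\|\bv_\w\|^2\le B$ and $|\inner{\bv_\w,\psi(\x)}-\phi_\sig(\inner{\w,\x})|\le1/10$ for all $\x$ in the cube.

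Let $g(\rho)=\E\inner{\bv_\w,\psi(\x)}$, where $\w,\x$ are uniform and $\rho$-correlated in each coordinate. Expanding $\bv_\w$ and $\psi(\x)$ in Walsh characters shows that $g$ is a polynomial with absolute coefficient sum at most $\sqrt B$. Also $|g(\rho)-\phi_\sig(\rho)|\le1/10+L/\sqrt n\le1/5$. Truncate $g$ at degree $k=\lceil\log_2(10\sqrt B)\rceil$. The result is within $3/10$ of $\phi_\sig$ on $[-1/2,1/2]$. It is bounded by $2$ there, and rises by at least $1/3$ between $-1/L$ and $1/L$. Bernstein's inequality for polynomials gives $k=\Omega(L)$.
\end{proof}

The second bound shows that our approach needs a restriction of the form $\epsilon\ge L^{-c}$. For $\epsilon\le1/L$, the exponent of Theorem~\ref{thm:old} is optimal even for data-dependent kernels. The proof uses the generalized discrepancy method (see \cite{LS}).

\begin{theorem}\label{thm:small}
For sufficiently large $L$ and $\epsilon\le1/L$, there is a set of points on which every $(B,\epsilon)$-kernel for $\phi_\sig$ has $B\ge\exp(\Omega(L\log(1/\epsilon)))$.
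\end{theorem}
\begin{proof}
Let $n$ be the largest even integer not exceeding $L\log(1/\epsilon)/5$, so that $n\ge L$. The points are those of the cube $\{\pm n^{-1/2}\}^n$. Draw $\w,\x$ uniformly and independently from it, and put $Z=n\inner{\w,\x}$. The operator on $L_2$ of the cube with kernel $e^{\ii\pi Z/4}$ is a tensor power whose eigenvalues all have modulus $2^{-n/2}$. Hence, for any feature map with $\|\psi(\x)\|\le1$ and any vectors with $\|\bv_\w\|^2\le B$,
\[
\E[\sin(\pi Z/4)\inner{\bv_\w,\psi(\x)}]\le2^{-n/2}\sqrt B .
\]
On the other hand, $\phi_\sig(Z/n)=\frac12+\int_0^\infty g(t)\sin(tZ)\,dt$, where $g(t)=n/(4L\sinh(\pi nt/4L))$. Therefore
\[
\E[\sin(\pi Z/4)\phi_\sig(Z/n)]=\frac12\int_0^\infty g(t)d(t)\,dt,\qquad d(t)=\cos^n(t-\tfrac\pi4)-\cos^n(t+\tfrac\pi4).
\]
We have $d(t+\pi/2)=-d(t)$ and $g(t+\pi/2)\le g(t)/2$. On $[0,\pi/2]$ the function $d$ is nonnegative with integral $\Omega(n^{-1/2})$, and $g\ge\frac12e^{-\pi^2n/8L}\ge\frac12\epsilon^{1/4}$. By the alternating series bound, the last expectation is $\Omega(\epsilon^{1/4}/\sqrt n)$, which exceeds $2\epsilon$. Averaging the definition of a $(B,\epsilon)$-kernel over $\w$ now gives $2^{-n/2}\sqrt B\ge\epsilon$.
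\end{proof}

\section{Related work}\label{sec:related}

The algorithm of \cite{SSS} is recorded in \cite{DLS,Dan} as the fastest one that achieves the optimal margin error up to an additive term. Its kernel technique was later applied to other activation functions \cite{GKKT}. Our last step, norm-bounded regression with the absolute loss, is the one used in \cite{SSS}. What is new is the construction of the kernel.

The closest result in spirit is that of Diakonikolas, Kane and Ren \cite{DKR}. They learn disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$ at fixed accuracy, and so beat plain polynomial regression by adapting to the marginal distribution. Esfandiari and Hajiaghayi \cite{EH} learn halfspaces and their compositions agnostically on $\{0,1\}^n$ in time $2^{O(n/\log\log n)}$. Their result needs no margin, but it depends on the dimension and on the discreteness of the cube.

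Several of our tools come from elsewhere. Sampling random vectors until one is slightly correlated with the target is also used in recent work on realizable learning of several halfspaces \cite{APS,PV}. Decomposing a measure by Gaussian tilts, and studying the gradient of a log-partition function, are ideas from Eldan's work \cite{El13,El18}. Appendix~\ref{app:split} combines them with the standard Moreau envelope and proximal map.

\subsection{Margin analysis}

Let $\err_{\D,\mu}(\w)=\prob[(2y-1)\inner{\w,\x}\le\mu]$ be the $\mu$-margin error. Proper learners that compete with this quantity take time exponential in $1/\mu^2$ \cite{BS,DKM}. Birnbaum and Shalev-Shwartz \cite{BSS} give faster improper learners at the price of a multiplicative factor in the error. Our bound has no such factor.

\begin{corollary}
Let $\mu$ be sufficiently small, let $\mu^{1/2000}\le\epsilon\le1/2$, and let $\delta\in(0,1/2)$. With time and sample complexity
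\[
\exp\left(O\left(\frac{\log(1/\epsilon)}{\mu\log(1/\mu)}\right)\right)\cdot\poly(\log(1/\delta)),
\]
one can find $\hat h$ such that, with probability at least $1-\delta$, $\err_\D(\hat h)\le\inf_{\w\in\X}\err_{\D,\mu}(\w)+\epsilon$.
\end{corollary}
\begin{proof}
For $L=\sqrt{\log(4/\epsilon)}/\mu$ we have $1-\phi_\erf(\mu)=\phi_\erf(-\mu)\le\epsilon/2$. Hence the predictor $\phi_\erf(\inner{\w,\cdot})$ has error at most $\err_{\D,\mu}(\w)+\epsilon/2$. Learn $H_\erf$ to accuracy $\epsilon/2$. The proof of Theorem~\ref{thm:main} is unaffected by this factor of two in the lower bound on the accuracy.
\end{proof}

\subsection{Distributional Assumptions}

Under Gaussian and similar marginals, polynomial regression learns halfspaces in polynomial time for fixed $\epsilon$ \cite{KKMS}. Bizeul and Klartag \cite{BK} study the logarithmic rate of polynomial approximation under the two-sided exponential law. Koehler and Wu \cite{KW} treat general sub-exponential distributions and apply their bounds to smoothed agnostic learning. In these works the tail behavior is a hypothesis. Here Lemmas~\ref{lem:slab} and~\ref{lem:split} produce it from an arbitrary set of points.

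\section{Discussion}\label{sec:discussion}

Time $\exp(\Omega(L))$ is not necessary for agnostic learning of kernel-based halfspaces at fixed accuracy. The saving comes from adapting the kernel to the unlabeled data, and Theorem~\ref{thm:fixed} shows that the approximation guarantee is impossible without this.

We do not know whether time $\exp(L^{1-c})$ is possible for fixed $\epsilon$. Exponential tails save only a logarithmic factor in the degree, so this would need a further idea. It would also be interesting to locate the transition between the ranges of $\epsilon$ in Theorems~\ref{thm:main} and~\ref{thm:small}. Finally, our predictor rebuilds its kernel for each test point, and a kernel with a direct out-of-sample formula would be preferable.

\appendix

\section{Proof of Lemma~\ref{lem:slab}}\label{app:slab}

We first guess weights whose second moment matrix is close to that of the points near the boundary. We then use a noisy copy of $\w$ to estimate the product of this matrix with $\w$.

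Write $\E_i$ for the average over $A$. Put $X_{ij}=\inner{\z_i,\z_j}$, and $M_f=\E_i[f_i\z_i\z_i^\top]$ for $f\in\reals^A$. Let $s=\lambda^{5/8}$ and $\sigma=s/\sqrt\lambda=\lambda^{1/8}$. Integrating \eqref{eq:spread} gives
\begin{equation}\label{eq:moments}
\E_{ij}X_{ij}^4\le6/\lambda^2,\qquad \E_{ij}|X_{ij}|^3e^{\sigma^2|X_{ij}|}=O(\lambda^{-3/2}).
\end{equation}
We use the Fej\'er kernel and its antiderivative,
\[
q(t)=\Bigl(\frac{\sin(t/2)}{t/2}\Bigr)^2=\int_{-1}^1(1-|\omega|)\cos(\omega t)\,d\omega,\qquad
h(t)=\int_{-1}^1(1-|\omega|)\frac{\sin(\omega t)}\omega\,d\omega .
\]
They satisfy $0\le q\le1$, $|h|\le\pi$, and $q\ge1/2$ on $[-2,2]$.

The algorithm tries every multiple $b$ of $1/s$ in $[-3,3]$. Since $\|\bc\|\le2$, one of them has $|b-\inner{\w,\bc}|\le1/s$. Fix it, and let $t_i=s(b+\inner{\w,\z_i})$ and $q_i=q(t_i)$. Then $q_i\ge1/2$ whenever $|\inner{\w,\x_i}|\le1/s$.

\paragraph{Choosing $S$.}
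The quadratic form $\|M_f\|_F^2=\E_{ij}[f_if_jX_{ij}^2]$ defines a positive semidefinite operator on $L_2(A)$, taken with the uniform probability measure. By \eqref{eq:moments}, its squared eigenvalues sum to at most $6/\lambda^2$. Let $\Pi$ project onto the eigenvectors with eigenvalue at least $\lambda^{-5/4}$. Its rank is at most $6\sqrt\lambda$. A grid therefore gives a $1/\lambda$-net of size $e^{O(\sqrt\lambda\log\lambda)}$ for the unit ball of its range. For each net point $a$, we solve the concave problem
\[
\text{maximize }\ \E_i\min\{1,Rv_i\}\quad\text{subject to}\quad v\in[0,1]^A,\ \ \|\Pi v-a\|_{L_2}\le2/\lambda,
\]
if it is feasible, and we put $S=\{i:v_i\ge1/(2R)\}$.

Fix a net point within $1/\lambda$ of $\Pi q$. Then $q=(q_i)$ is feasible, and the solution $v$ satisfies
\begin{equation}\label{eq:frob}
\|M_v-M_q\|_F^2\le\frac{\sqrt6}\lambda\Bigl(\frac3\lambda\Bigr)^2+\lambda^{-5/4}=O(\lambda^{-5/4}).
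\end{equation}
Compare $v$ with the feasible point $(1-2/R)v+(2/R)q$. No term of the objective decreases by more than $2/R$. Each $i\notin S$ with $q_i\ge1/2$ gains at least $1/2$. By optimality, such indices form at most a $4/R$ fraction of $A$. This is the first inequality in \eqref{eq:slab}.

\paragraph{Choosing $\hat\w$.}
For $\y\in\reals^m$, define
\[
\be(\y)=\E_i\left[\z_i\int_{-1}^1(1-|\omega|)\,\frac{\sin\bigl(\omega s(b+\inner{\y,\z_i})\bigr)}\omega\,e^{\omega^2\sigma^2\|\z_i\|^2/2}\,d\omega\right].
\]
Let $\hat\w(\y)$ minimize $\|M_v\hat\w-(M_v\y-\be(\y)/s)\|$ over the unit ball.

Suppose that $\y=\w+\g/\sqrt\lambda$, so that $s(b+\inner{\y,\z_i})=t_i+\sigma\inner{\g,\z_i}$. Define $\rho_i(\omega)$ by
\[
\exp\bigl(\ii\omega\sigma\inner{\g,\z_i}+\omega^2\sigma^2\|\z_i\|^2/2\bigr)=1+\ii\omega\sigma\inner{\g,\z_i}+\rho_i(\omega).
\]
A direct Gaussian calculation gives $\E_\g[\rho_i\overline{\rho_j}]=e^u-1-u$, where $u=\omega^2\sigma^2X_{ij}$. Using $0\le e^u-1-u\le u^2e^{|u|}$ and \eqref{eq:moments},
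\[
\E_\g\bigl\|\E_i[\z_ie^{\ii\omega t_i}\rho_i(\omega)]\bigr\|^2\le\omega^4\sigma^4\,\E_{ij}|X_{ij}|^3e^{\sigma^2|X_{ij}|}=O(\omega^4/\lambda).
\]
Write the sine in $\be(\y)$ as an imaginary part and integrate the three terms separately. This gives
\[
\be(\y)=\E_i[\z_ih(t_i)]+\sigma M_q\g+\boldsymbol\rho,\qquad\text{where }\E_\g\|\boldsymbol\rho\|=O(\lambda^{-1/2}).
\]
Consequently,
\[
M_v\y-\frac{\be(\y)}s-M_v\w=\frac{(M_v-M_q)\g}{\sqrt\lambda}-\frac{\E_i[\z_ih(t_i)]}s-\frac{\boldsymbol\rho}s .
\]
By \eqref{eq:spread}, $\|\E_i[\z_ih(t_i)]\|\le\pi\sqrt{3/\lambda}$. Together with \eqref{eq:frob}, this shows that each term on the right has expected norm $O(\lambda^{-9/8})$.

The vector $\w$ is feasible in the definition of $\hat\w(\y)$. So with probability at least $1/2$, the vector $\br=\w-\hat\w(\y)$ satisfies $\|M_v\br\|=O(\lambda^{-9/8})$. In that case
\[
\frac1{|A|}\sum_{i\in S}\inner{\br,\z_i}^2\le2R\,\br^\top M_v\br=O(R\lambda^{-9/8})\le R^2\lambda^{-9/8}.
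\]
By \eqref{eq:guess}, this inequality also holds with probability at least $e^{-4\lambda}/4$ when $\y=\g/\sqrt\lambda$. For each $b$ and each net point, the algorithm draws $\lceil e^{6\lambda}\rceil$ vectors $\y=\g/\sqrt\lambda$ and lists the pairs $(S,\hat\w(\y))$. With probability at least $1-1/R$, one of them satisfies \eqref{eq:slab}. \qed

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

The proof rests on a dichotomy for a smoothed log-partition function. If its Hessian is large at a point that we can find, then we can subtract a Gaussian vector from one of the data points and reduce its expected squared norm. Otherwise its gradient is insensitive to noise, and one noisy copy of $\br$ identifies the part of $\br$ that causes heavy tails.

Put $\kappa=R^{-3}$ and $\eta=\kappa^4$, so that $J=\lceil16/\eta\rceil$.

\paragraph{The convex function.}
Let $I$ be a nonempty set of indices with vectors $\|\bu_i\|\le2$. For a distribution $p$ on $I$, write $\bu_p=\sum_ip_i\bu_i$, and let $\mathrm{KL}(p)$ be its relative entropy with respect to the uniform distribution. Define
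\[
\Lambda_0(\y)=\frac1\lambda\log\Bigl(\frac1{|I|}\sum_{i\in I}e^{\lambda\inner{\y,\bu_i}}\Bigr),\qquad
\Lambda(\y)=\max_p\Bigl\{\inner{\y,\bu_p}-\frac\kappa2\|\bu_p\|^2-\frac{\mathrm{KL}(p)}\lambda\Bigr\}.
\]
The Gibbs variational formula gives
\begin{equation}\label{eq:sandwich}
\Lambda_0-2\kappa\le\Lambda\le\Lambda_0 .
\end{equation}
The maximizer $p(\y)$ is unique, and $\nabla\Lambda(\y)=\bu_{p(\y)}$ has norm at most $2$. The function $\Lambda$ is the Fenchel conjugate of a $\kappa$-strongly convex function, so $\nabla\Lambda$ is $1/\kappa$-Lipschitz. Let
\[
\tilde\Lambda(\y)=\E\,\Lambda(\y+\g/\sqrt\lambda),\qquad
W(\y)=\E\bigl[\nabla\Lambda(\y+\g/\sqrt\lambda)\,\g^\top\bigr]=\lambda^{-1/2}\,\nabla^2\tilde\Lambda(\y),
\]
where the last equality is Gaussian integration by parts. Bessel's inequality and the Lipschitz bound give
\begin{equation}\label{eq:W}
\|W(\y)\|_F^2\le4,\qquad\|W(\y)\|^2\le\frac1{\kappa^2\lambda}=\frac{R^6}\lambda .
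\end{equation}

\paragraph{The algorithm.}
There are $\lceil\log_2R\rceil$ rounds. A round starts with the set $U$ of indices that are not yet in a batch; we stop if it is empty. Let $n=|U|$ and $n_0=\lceil ne^{-65\lambda}\rceil$. Reset $\bu_i=\z_i$ and $\Gamma_i=0$ for $i\in U$, and let $I=U$. The functions above always refer to the current set $I$ and the current vectors.

While $|I|\ge n/8$, draw $\lceil me^{6\lambda}\rceil$ test vectors, each distributed as $\g/\sqrt\lambda$, and perform one of two steps.
\begin{itemize}
\item \emph{Subtraction step}, if some test vector $\y$ has $\|W(\y)\|_F^2\ge\eta$. Fix such a $\y$ and let $W=W(\y)$. Draw a fresh $\g$, and then draw $i$ from $p(\y+\g/\sqrt\lambda)$. Update
\[
\bu_i\leftarrow\bu_i-W\g,\qquad\Gamma_i\leftarrow\Gamma_i+WW^\top .
\]
Remove $i$ from $I$ if now $\|\bu_i\|>2$, or if $i$ has been updated $J$ times in this round.
\item \emph{Batch step}, otherwise. Draw $\bxi$ distributed as $\sqrt{2/\lambda}\,\g$, and let $\pi$ be the distribution on $I$ with $\pi_i\propto e^{\lambda\inner{\bxi,\bu_i}}$. The new batch $T$ is the set of distinct indices among $n_0$ independent draws from $\pi$. Its list consists of the vectors
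\[
\hat\br(\y)=\operatorname*{argmin}_{\bv}\Bigl\{G(\y-\bv)+\frac\kappa2\|\bv\|^2\Bigr\},\qquad\text{where }G(\y)=\tilde\Lambda(\y)+\tilde\Lambda(-\y),
\]
for $\lceil e^{6\lambda}\rceil$ fresh draws $\y=\g/\sqrt\lambda$. Then remove $T$ from $I$, and output $\bu_i$, $\bd_i=\z_i-\bu_i$ and $\Gamma_i$ for $i\in T$.
\end{itemize}
A round has at most $nJ$ subtraction steps and $n$ batch steps. This gives the running time, and \eqref{eq:W} gives the bounds on $\Gamma_i$.

\paragraph{Subtraction steps.}
Condition on everything that precedes the draw of $\g$, including $\y$. Since $\E[\bu_i\mid\g]=\nabla\Lambda(\y+\g/\sqrt\lambda)$, we have $\E[\bu_i\g^\top]=W$. Hence, for every fixed $\ba$,
\begin{equation}\label{eq:pyth}
\E\bigl[\inner{\ba,\bu_i-W\g}^2-\inner{\ba,\bu_i}^2\bigr]=-\|W^\top\ba\|^2 .
\end{equation}
Summing over an orthonormal basis shows that the step lowers $\sum_{i\in U}\|\bu_i\|^2$ by at least $\eta$ in expectation. This sum starts at no more than $n$, and the number of steps is bounded. So its expected final value is at most $n$, and the expected number of subtraction steps is at most $n/\eta$.

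In expectation, then, at most $n/4$ indices are removed for their norm and at most $n/16$ for their number of updates. Fewer than $n/8$ remain in $I$. Each round therefore at least halves the expected number of indices outside batches. At most $|S|/R$ are left at the end in expectation, and the values of $n$ in all rounds have expected sum at most $2|S|$.

Taking $\ba=\br$ in \eqref{eq:pyth} and telescoping, the expected sum of $\|W^\top\br\|^2$ over a round is at most $\sum_{i\in S}\inner{\br,\z_i}^2$. There are at most $R$ rounds, which proves (a).

In each subtraction step, $\inner{\br,W\g}$ is conditionally a centered Gaussian with variance $\|W^\top\br\|^2$. Its square exceeds $\ell\|W^\top\br\|^2$ with probability at most $2e^{-\ell/2}$. If this happens in none of the updates of $i$, then Cauchy--Schwarz gives $Q_i^2\le\ell JV_i$. There are at most $RJ|S|$ subtraction steps, and each affects one index. This proves (b).

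\paragraph{The number of batches.}
Let $\bar\bu$ be the average of $\bu_i$ over $I$. Jensen's inequality gives $\pi_i\le e^{\lambda\inner{\bxi,\bu_i-\bar\bu}}/|I|$. As $\|\bu_i-\bar\bu\|\le4$, it follows that
\[
\E\sum_i\pi_i^2\le e^{64\lambda}/|I|\le8e^{64\lambda}/n .
\]
The expected number of coinciding pairs among the $n_0$ draws is thus at most $\binom{n_0}2\cdot8e^{64\lambda}/n\le n_0/2$. So $\E|T|\ge n_0/2$, conditionally on the past. The batches are disjoint, and therefore
\begin{equation}\label{eq:count}
\E[\text{number of batches in the round}]\le2n/n_0\le2e^{65\lambda}.
\end{equation}
The total over all rounds is at most $e^{66\lambda}$.

\paragraph{Batch steps.}
Call the current state \emph{stable} if $\prob[\|W(\g/\sqrt\lambda)\|_F^2\ge\eta]\le e^{-5\lambda}$. An unstable state leads to a batch step with probability at most $\exp(-me^\lambda)$. There are at most $Rm(J+1)$ steps, so the probability that this ever happens is at most $1/R$. It remains to analyze a batch step in a stable state.

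By \eqref{eq:guess} and \eqref{eq:W}, every $\|\ba\|\le2$ satisfies
\[
\E\|W(\ba+\g/\sqrt\lambda)\|_F^2\le\eta+4e^{-\lambda/2}\le2\eta .
\]
The map $\g\mapsto\nabla\tilde\Lambda(\ba+\g/\sqrt\lambda)$ has Jacobian $W(\ba+\g/\sqrt\lambda)$. By the Gaussian Poincar\'e inequality, the variances of its coordinates sum to at most $2\eta$. Define
\[
\bar G(\ba)=\E\,G(\ba+\g/\sqrt\lambda)=\E[\Lambda(\bxi+\ba)+\Lambda(\bxi-\ba)].
\]
Applying the variance bound at $\ba$ and at $-\ba$, we obtain
\begin{equation}\label{eq:grad}
\E\|\nabla G(\ba+\g/\sqrt\lambda)-\nabla\bar G(\ba)\|^2\le8\eta\qquad\text{for all }\|\ba\|\le2 .
\end{equation}

Let $\ba^\star$ minimize $\bar G(\ba)+\frac\kappa2\|\ba-\br\|^2$. The function $\bar G$ is even and convex, so its proximal map fixes $0$. Proximal maps are nonexpansive, so $\|\ba^\star\|\le\|\br\|\le2$. Comparing with $\ba=0$ gives
\begin{equation}\label{eq:prox}
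\bar G(\ba^\star)-\bar G(0)\le2\kappa .
\end{equation}

We claim that the list is likely to contain a vector close to $\br-\ba^\star$. Suppose that $\y=\br+\g/\sqrt\lambda$. Then $\br-\hat\br(\y)$ minimizes the $\kappa$-strongly convex function
\[
\ba\mapsto G(\ba+\g/\sqrt\lambda)+\frac\kappa2\|\ba-\br\|^2 .
\]
The gradient of this function at $\ba^\star$ is $\nabla G(\ba^\star+\g/\sqrt\lambda)-\nabla\bar G(\ba^\star)$. By \eqref{eq:grad}, its norm is at most $4\sqrt\eta$ with probability at least $1/2$. In that case strong convexity gives
\begin{equation}\label{eq:close}
\|\br-\hat\br(\y)-\ba^\star\|\le4\sqrt\eta/\kappa=4\kappa .
\end{equation}
By \eqref{eq:guess}, each vector on the list satisfies \eqref{eq:close} with probability at least $e^{-4\lambda}/4$. So, except with probability $1/R$, the list contains such a vector $\hat\br$. It satisfies $\|\br-\hat\br\|\le3$.

Next we bound the tails in the direction $\ba^\star$, which does not depend on $\bxi$. Put
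\[
\ell_\pm=\Lambda_0(\bxi\pm\ba^\star)-\Lambda_0(\bxi)=\frac1\lambda\log\E_{i\sim\pi}\,e^{\pm\lambda\inner{\ba^\star,\bu_i}},\qquad b=\frac{\ell_+-\ell_-}2 .
\]
Then $|b|\le4$, and $\ell_++\ell_-\ge0$ by convexity. By \eqref{eq:sandwich} and \eqref{eq:prox}, $\E[\ell_++\ell_-]\le6\kappa$. Hence $\ell_++\ell_-\le6R\kappa$, except with probability $1/R$. The choice of $b$ gives
\[
\E_{i\sim\pi}\,e^{\pm\lambda(\inner{\ba^\star,\bu_i}-b)}=e^{\lambda(\ell_++\ell_-)/2}
\]
for both signs. Together with \eqref{eq:close}, this yields
\[
\E_{i\sim\pi}\,e^{\lambda|P_i|}\le2e^{\lambda(3R\kappa+8\kappa)}\le e^{4\lambda/R^2}.
\]
By Markov's inequality over the $n_0$ draws, $\sum_{i\in T}e^{\lambda|P_i|}\le Rn_0e^{4\lambda/R^2}$, except with probability $1/R$. If also $|T|\ge n_0/R$, then $T$ is good, because $R^2e^{4\lambda/R^2}\le e^{\lambda/R}$.

Thus a batch step in a stable state puts at most $4n_0/R$ indices, in conditional expectation, into a batch that is not good. By \eqref{eq:count}, this amounts to at most $8n/R$ per round and $16|S|/R$ in total. Adding the indices left outside all batches, and the contribution of unstable states, proves (c). \qed

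\section{Numerical accuracy}\label{app:num}

We count arithmetic operations, elementary functions, inner products, and uniform or Gaussian samples at unit cost. Symmetric eigendecompositions have polynomial cost. The remaining computations need only be accurate to $\zeta=\theta^{-10}$. With probability at least $1-1/R$, all Gaussian draws have norm at most $me^\lambda$. We may output $K=0$ otherwise, which adds at most $1/R$ to the error.

In Appendix~\ref{app:slab}, the integrand of $\be(\y)$ and its derivative are bounded by $\poly(m,e^\lambda)$, so a Riemann sum suffices. The programs for $v$ and $\hat\w$ are explicit convex programs. The vector $q$ satisfies the norm constraint with slack $1/\lambda$, so the comparison point $(1-2/R)v+(2/R)q$ remains feasible if $v$ violates that constraint by $\zeta$. The bounds in \eqref{eq:slab} change by factors of $1+o(1)$.

In Appendix~\ref{app:split}, the objective defining $p(\y)$ is $1/\lambda$-strongly concave in $\ell_1$. So $p(\y)$ can be computed to any inverse polynomial accuracy in total variation. The matrix $W(\y)$ can be estimated in Frobenius norm by sampling, since its integrand has second moment at most $4m$. The vector $\hat\br(\y)$ lies in the ball of radius $4/\kappa$ and minimizes a $\kappa$-strongly convex expectation. The stochastic gradients are bounded on that ball, so projected stochastic gradient descent finds it. With $\poly(m,e^\lambda)$ samples per call, Markov's inequality and a union bound make all calls $\zeta$-accurate, except with probability $1/R$. In the analysis we stop at the first inaccurate call and charge error $1$ to this event.

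The vector $\g$ of a subtraction step is drawn after the estimate of $W$ is fixed, so the proof of (b) is unchanged. Equation~\eqref{eq:pyth} for $\ba=\br$, and its sum over a basis, acquire an additive error $O(\zeta)$ per step. The total is $O(RJ\zeta|S|)$, which is negligible compared with $\lambda^{-9/8}|S|$. The threshold $\eta$ and the bounds \eqref{eq:W} and \eqref{eq:close} change by factors of $1+o(1)$, which the proof of Theorem~\ref{thm:kernel} absorbs. Finally, solving the regression in Lemma~\ref{lem:learn} to accuracy $\zeta$ adds $O(\zeta)$ to the excess error.

\end{document}
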